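# Nonconvergence of the Wright–Ralph Interior-Point Iterates on Polynomial Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright and Ralph proved that if the iterates of their infeasible-interior-point algorithm are bounded, then all limit points are solutions. We show that this conclusion cannot be strengthened to convergence, even for strictly feasible monotone polynomial maps of degree five, whose weighted central paths all converge. Given a compact connected set $K\subset[0,2]^m$ and $\delta>0$, we construct such a map for which the limit set of the first $m$ components is within Hausdorff distance $\delta$ of $K$. One map serves for all admissible parameter values, from an open set of well-centered starting points with sufficiently small gap. The examples have no strictly complementary solution.

## 1 Introduction

The monotone nonlinear complementarity problem asks for $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

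$$y=f(x),\qquad (x,y)\ge 0,\qquad x^Ty=0, \tag{1}$$

where $f$ is continuously differentiable and monotone on $\mathbb R^n_+$. It is *strictly feasible* if $(x,f(x))>0$ for some $x$.

Wright and Ralph [13] gave an algorithm for (1) within the framework of Kojima, Noma, and Yoshise [9]. By [13, Theorem 3.3], the limit points of a bounded run solve (1). Under the assumptions of their local analysis, the steps are summable and the whole sequence converges. Ralph and Wright [10] and Tseng [11] later obtained superlinear convergence of related methods at nonisolated solutions, under rank or error bound conditions.

Without such conditions, it is natural to expect that algebraic data still force convergence. This is so for bounded sequences generated by many descent methods [1], and also for weighted central paths. The zigzagging or nonconvergent paths of Gilbert, Gonzaga, and Karas [5] and of Bolte and Pauwels [3] rely on data that are not semialgebraic. The polynomial example of Wächter and Biegler [12] is nonconvex, and it concerns failure to reach feasibility.

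We show that the expectation is false. On polynomial problems of degree five, the iterates can approach the solution set while moving along it forever. To any prescribed accuracy, this motion can follow any continuous time-periodic vector field that points into a box centered at $(1,\dots,1)$ in the positive orthant (Theorem 5.2). The statement about limit sets follows (Corollary 5.3). The results cover every choice of centering parameters and trial steps that the algorithm allows. The starting point lies in an open set and must have a small gap. For fixed algorithmic constants, a rescaling makes it $x^0=y^0=(1,\dots,1)$.

The mechanism is as follows. Near the solution set, the Newton step moves along that set in the direction $-H^{-1}F$. Here $F$ is a monotone field, and $H$ is a positive definite matrix determined by the products $x_iy_i$. The line search accepts steps whose second-order error is as large as the centrality test permits. We design this error to hold the products, and hence $H$, near prescribed values. If $F$ has a rotational part, control of $H$ gives control of the motion.

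Three devices are borrowed. Repeated variables act as weights, as do the redundant constraints in [4]. The metric is fitted to a given vector field, as in [2]. Degrees are lowered by treating monomials as new variables, as in [7].

Section 2 recalls the algorithm, and Section 3 defines the problems. Section 4 analyzes the iterates, and Section 5 derives the main results. Two technical proofs are in the appendix.

Norms are Euclidean, and $e$ is a vector of ones. For $(x,y)>0$ we write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and

$$\mu=x^Ty/n,\qquad r=y-f(x),\qquad w=Xy/\mu .$$

The components of $w$ are called *weights*.

## 2 The Algorithm

Given a centering parameter $\sigma$, the algorithm solves

$$Df(x)\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=\sigma\mu e-Xy \tag{2}$$

and searches along the curve

$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y+g(\alpha), \tag{3}$$

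where $g(\alpha)=f(x+\alpha\Delta x)-f(x)-\alpha Df(x)\Delta x$. The residual on this curve is $(1-\alpha)r$. We write $\mu(\alpha)$ and $w(\alpha)$ for the gap and the weights.

The constants that matter here are $\chi,\kappa,\rho\in(0,1)$, $\bar\sigma\in(0,\frac12)$, $\bar\alpha\in(0,1]$, and $\gamma\in(0,\frac12]$. The last is called $\gamma_{\max}$ in [13]. The starting point satisfies $w^0\ge\gamma e$. The constant $\beta_0$ of [13] may be any positive number with $\|r^0\|\le\beta_0\mu_0$.

Each iteration first tries a *fast step*, with $\sigma=0$. We need only one consequence of its acceptance rules: it is taken only if $\alpha\in(0,1]$ and

$$x_i(\alpha)y_i(\alpha)\ge0\ \text{ for all } i,\qquad \mu(\alpha)\le\rho\mu. \tag{4}$$

Otherwise a *safe step* is taken. The user picks $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$. As long as no fast step has been accepted, the step length is the first of $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ that satisfies

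$$x_i(\alpha)y_i(\alpha)\ge\gamma\mu(\alpha)\ \text{ for all } i, \tag{5a}$$

$$\kappa\alpha(1-\sigma)\mu\le\mu-\mu(\alpha)\le\alpha\mu. \tag{5b}$$

A *run* is any sequence generated by the algorithm. The choices of $\sigma$ and $\alpha^0$ may vary arbitrarily between iterations.

The next result shows that, for polynomial maps, nonconvergence cannot be blamed on the central path or on the search direction alone. Part (i) is well known.

**Proposition 2.1** *Let $f$ be a monotone polynomial map, and let (1) be strictly feasible.*

*(i) For each $\bar w>0$, the positive solution of $y=f(x)$, $Xy=t\bar w$ converges as $t\downarrow0$.*

*(ii) Let a bounded positive sequence be generated by (2) and (3), with $\sigma_k\in[\bar\sigma,\frac12]$, $\alpha_k\in(0,1]$, and $\mu_k\to0$. It converges if*

$$X^{k+1}y^{k+1}=(1-\alpha_k)X^ky^k+\alpha_k\sigma_k\mu_ke+o(\alpha_k\mu_k).$$

*Proof.* The solution in (i) exists, is unique, and is bounded as $t\downarrow0$; see [6, 8]. Its components are semialgebraic functions of $t$, so they are monotone near zero and converge.

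For (ii), put $h_k=\alpha_k\sigma_k/(1-\alpha_k+\alpha_k\sigma_k)$. Since $\mu_k\to0$, we have $\sum h_k=\infty$. The hypothesis gives

$$w^{k+1}-e=(1-h_k)(w^k-e)+o(h_k),\qquad \frac{r^{k+1}}{\mu_{k+1}}=(1-h_k+o(h_k))\frac{r^k}{\mu_k}.$$

Hence $w^k\to e$ and $r^k=o(\mu_k)$. Let $x'$ be the point of (i) with $\bar w=e$ and $t=\mu_k$, and let $p_i=x_i^k/x_i'$. Monotonicity gives $\sum_i(w_i^k+1-p_i-w_i^k/p_i)\ge-o(1)$, that is,

$$\sum_i\Big(\sqrt{p_i}-\sqrt{w_i^k/p_i}\Big)^2\le\sum_i\Big(\sqrt{w_i^k}-1\Big)^2+o(1).$$

Thus $p\to e$, and (i) gives convergence. ∎

## 3 A Family of Monotone Problems

The construction starts from the following data:

- a polynomial map $F:\mathbb R^d\to\mathbb R^d$ of degree at most two;
- vectors $b_1,\dots,b_L\in\mathbb R^d$, of which the first $d$ are the coordinate vectors;
- affine functions $q_1,\dots,q_L$ on $\mathbb R^d$;
- a compact set $U\subset\mathbb R^d$ with $0$ in its interior.

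Let $P=\{\theta: |b_l^T\theta|\le1\text{ for all }l\}$, and define

$$H(\theta)=\sum_{l=1}^L\frac{2q_l(\theta)}{1-(b_l^T\theta)^2}\,b_lb_l^T,\qquad V(\theta)=-H(\theta)^{-1}F(\theta). \tag{6}$$

**Condition 1**

*(i) $DF+DF^T$ is positive definite on $P$.*

*(ii) On $U$ we have $q_l>0$ and $|b_l^T\theta|<1$ for all $l$.*

*(iii) For every nonnegative combination $H'$ of the matrices $b_jb_j^T$ and every $l$, we have $\nabla q_l^T(DF(0)+H')^{-1}F(0)=0$.*

*(iv) There is $\delta_0>0$ such that $\theta+\tau V'\in U$ whenever $\theta\in U$, $0\le\tau\le\delta_0$, and $\|V'-V(\theta)\|\le\delta_0$.*

The iterates will follow $V$. Item (iii) is used only in the first few iterations.

Let $N$ be a large integer. Let $A$ be the matrix with rows $b_1^T,\dots,b_L^T,-b_1^T,\dots,-b_L^T$, followed by $N^2$ zero rows. Denote the first $2L$ row indices by $I_+$, the others by $I_0$, and their union by $I$. The variable is $x=(x_I,u)$, where $u\in\mathbb R^N$ occupies a further index set $I_u$. We decompose

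$$x_I=\hat x+z,\qquad \hat x=e+A\theta,\qquad A^Tz=0.$$

Thus $\theta$ and $z$ are affine functions of $x_I$.

Put $Q=2\sum_lq_l$. Define the vector $a(\theta)$ by $a_i=N^2q_l$ in the two rows $\pm b_l^T$, and $a_i=-Q$ for $i\in I_0$. For every $\theta$,

$$A^Ta(\theta)=0,\qquad e^Ta(\theta)=0. \tag{7}$$

Finally, let $R=\|z\|^2+\|u\|^2$ and $\Psi=R^2\big(33d(1+R)+\|\theta\|^2\big)$, and set

$$f(x)=\begin{bmatrix}z+u_1^2\,a(\theta)+\varepsilon\big(\sum_ju_j^3\big)A(A^TA)^{-1}F(\theta)\\ (u_1^2,\dots,u_N^2)^T\end{bmatrix}+\Lambda\nabla\Psi(x). \tag{8}$$

This map has degree five. Its last term secures monotonicity far from the solution set and is negligible near it. The following lemma is proved in the appendix.

**Lemma 3.1** *Suppose that Condition 1 holds. There is $\varepsilon>0$, independent of $N$, such that for each $N$ and all large $\Lambda$, the map $f$ is monotone on $\mathbb R^n_+$ and (1) is strictly feasible. With $\bar x=(e,0)$, we have*

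$$\Psi(x)\le(x-\bar x)^Tf(x)\qquad\text{for all }x\ge0. \tag{9}$$

*The solutions of (1) are the pairs $x=(e+A\theta,0)$, $y=0$, with $\theta\in P$.*

We fix such $\varepsilon$ and $\Lambda=\Lambda(N)$. For small $t>0$, consider the point

$$\theta=0,\qquad u=te,\qquad z=-t^2a(0),\qquad y=t^3X^{-1}e. \tag{10}$$

It has $\mu=t^3$, $w=e$, and $r=O(t^3)$. We can therefore fix $\bar\beta$ so that, for all small $t$, it lies in the open set

$$\mathcal O=\big\{(x,y)>0:\ \|r\|<\bar\beta\mu,\ \ \|\theta\|<1/(2N),\ \ \|w-e\|_\infty<1/N\big\}.$$

## 4 Local Behavior of the Iterates

Condition 1 is assumed throughout this section. We show that $w_i-1$ stays nearly proportional to $\hat x_ia_i(\theta)$ for $i\in I$. Define

$$\pi_i=\frac{w_i-1}{\hat x_ia_i(\theta)}\quad(i\in I),\qquad \bar Q=\max_UQ,\qquad \omega_*=\frac1{20\bar Q}.$$

A triple $(x,y,\omega)$ with $\omega\ge0$ is *regular* if

- (a) $(x,y)>0$, $\|r\|\le\bar\beta\mu$, and $w\ge\gamma e$;
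- (b) $w_i\ge0.9$ on $I_+$, and $|w_i-1|\le0.1$ on $I_u$;
- (c) $\theta\in U$, and $\|\theta\|\le1/N$ if $\omega<\omega_*$;
- (d) $|\pi_i-\omega|\le N^{-1/2}(1+\omega)$ for all $i\in I$.

The order in which constants are chosen is important. The letter $C$ denotes constants that depend only on the data of Condition 1. We take $N$ large in terms of these data, independently of the algorithmic constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$ with $N$ and the algorithmic constants fixed. They are uniform over regular triples, $\sigma\in\{0\}\cup[\bar\sigma,\frac12]$, and $\alpha\in[0,1]$.

**Each lemma below concerns a regular triple with $\mu$ sufficiently small.** We write $\eta=\mu^{1/3}$, and $\tilde w_j$ for the weight of $u_j$. For $i\in I_0$ we have $\pi_i=(1-w_i)/Q\le1/Q$. Hence (d) gives

$$\omega\le C,\qquad |\pi_i|\le C\quad(i\in I). \tag{11}$$

We begin with the Newton direction.

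**Lemma 4.1** *We have $u_j^3=\tilde w_j\mu(1+o(1))$, $z=O(\eta^2)$, $\Delta z=O(\eta^2)$, $\Delta\theta=O(1)$, and*

$$\frac{\Delta u_j}{u_j}=\frac13\Big(\frac{\sigma}{\tilde w_j}-1\Big)+o(1),\qquad |\nabla q_l^T\Delta\theta|\le\frac CN. \tag{12}$$

*If $\omega\ge\omega_*$ and $\sigma\ge\bar\sigma$, then*

$$\Delta\theta=\frac{\sigma\varepsilon}{N\omega}V',\qquad\text{where }\ \|V'-V(\theta)\|\le CN^{-1/2}. \tag{13}$$

*Proof.* From (9) and (a),

$$R^2\le n\mu+\|x-\bar x\|\,\|r\|=O(\mu)(1+\sqrt R),$$

so $R=O(\mu^{1/2})$. The last block of (8) gives

$$\tilde w_j\mu=u_j^3+O(R)u_j^2+O(\mu)u_j.$$

This yields first $u_j=O(\eta)$ and then the stated formula for $u_j^3$.

For $i\in I$, the number $x_i=\hat x_i+o(1)$ is bounded away from zero. Thus $y_I$ and $f_I(x)$ are $O(\mu)$. Projecting $f_I$ onto $\ker A^T$ gives $(1+O(R))z+u_1^2a=O(\mu)$. Hence $z=O(\eta^2)$ and $R=O(\eta^2)$.

Eliminating $\Delta y$ from (2), we obtain

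$$(Df(x)+X^{-1}Y)\Delta x=\sigma\mu X^{-1}e-f(x). \tag{14}$$

Let $T=1+\|\Delta\theta\|+\|\Delta u\|/\eta+\|\Delta z\|/\eta^2$. In the coordinates $(\theta,z,u)$, the terms of (14) that come from $\Psi$ are $O(\eta^3T)$ in the $z$ and $u$ components, and $O(\eta^4T)$ in the $\theta$ components.

We now split (14) into three parts. Divide the row of $u_j$ by $u_j^2$. Multiply the block $I$ by $A^T/\mu$. Finally, project the block $I$ onto $\ker A^T$. These operations give

$$3\Delta u_j/u_j=\sigma/\tilde w_j-1+o(T),$$

$$M\Delta\theta=\sigma A^T\hat X^{-1}e-\varepsilon F(\theta)\sum_j\tilde w_j\big(1+3\Delta u_j/u_j\big)+o(T),$$

$$\Delta z+2u_1\Delta u_1\,a+u_1^2\,Da\,\Delta\theta=O(\eta^3T).$$

Here $\hat X=\operatorname{diag}(\hat x)$ and

$$M=\varepsilon\Big(\sum_j\tilde w_j\Big)DF(\theta)+\sum_{i\in I_+}\frac{w_i}{\hat x_i^2}A_i^TA_i,$$

where $A_i$ is row $i$ of $A$. Condition 1(i) implies $\|M^{-1}\|\le C/N$. Solving the three equations in order gives $T\le O(1)+o(T)$, so $T=O(1)$. This proves the bounds on $\Delta z$ and $\Delta\theta$ and the first part of (12). It also gives

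$$M\Delta\theta=-\sigma\varepsilon NF(\theta)+\sigma A^T\hat X^{-1}e+o(1). \tag{15}$$

The zero rows of $A$ contribute nothing, so $\|A^T\hat X^{-1}e\|\le C$. In particular, $\|\Delta\theta\|\le C$. If $\sigma=0$, then $\Delta\theta=o(1)$ and the proof is complete. Assume now that $\sigma\ge\bar\sigma$.

Suppose that $\omega\ge\omega_*$. In the rows $\pm b_l^T$ we have $w_i=1+N^2\pi_i\hat x_iq_l$ and $\hat x_i=1\pm b_l^T\theta$. By (6), (d), and (11),

$$\|M-N^2\omega H(\theta)\|\le CN^{3/2}.$$

Since $H$ is uniformly positive definite on $U$, (15) implies (13). Then $\|\Delta\theta\|\le C\sigma/N$, which gives the second part of (12).

Suppose instead that $\omega<\omega_*$, so that $\|\theta\|\le1/N$. Divide (15) by $\varepsilon\sum_j\tilde w_j$, and replace $F(\theta)$ and $DF(\theta)$ by their values at zero. We obtain

$$\|(DF(0)+H')\Delta\theta+cF(0)\|\le C/N$$

for a scalar $c$ and a nonnegative combination $H'$ of the matrices $b_jb_j^T$. The inverse of $DF(0)+H'$ has norm at most $C$. Condition 1(iii) now gives the second part of (12). ∎

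The next lemma shows that the curvature of $f$ moves weight from $I_0$ to $I_+$ and has almost no effect on the gap.

**Lemma 4.2** *There is a vector $\tilde a(\alpha)$ with $|\tilde a_i(\alpha)/a_i(\theta)-1|\le C/N$ such that*

$$\frac{x_i(\alpha)y_i(\alpha)}\mu=(1-\alpha)w_i+\alpha\sigma+\frac{\alpha^2\Delta u_1^2}{\mu}\,\hat x_i(\alpha)\tilde a_i(\alpha)+O(\alpha^2)\qquad(i\in I). \tag{16}$$

*For $i\in I_u$, the same formula holds without the third term. Moreover,*

$$\mu(\alpha)/\mu=1-\alpha+\alpha\sigma+O(\alpha^2), \tag{17}$$

*and $\Delta u_1^2/\mu$ lies between two positive multiples of $1/\eta$.*

*Proof.* By (b) and (12), $\frac17\le|\Delta u_1/u_1|\le\frac12$. This proves the last assertion.

Lemma 4.1 gives $\Delta x_i/x_i=O(1)$ for all $i$. By (2) and (a), the same holds for $\Delta y_i/y_i$. Therefore

$$x_i(\alpha)y_i(\alpha)=(1-\alpha)x_iy_i+\alpha\sigma\mu+x_i(\alpha)g_i(\alpha)+O(\alpha^2\mu).$$

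For $i\in I_u$ we have $x_i(\alpha)=O(\eta)$ and $g_i(\alpha)=O(\alpha^2\eta^2)$, as required.

Since $a$ is affine, the Taylor remainder of $u_1^2a(\theta)$ is exactly $\alpha^2\Delta u_1^2\,\tilde a(\alpha)$, where

$$\tilde a(\alpha)=a(\theta)+(2u_1/\Delta u_1+\alpha)\,Da\,\Delta\theta.$$

The relative bound on $\tilde a$ follows from (12). By Lemma 4.1, the other terms of $f_I$ have remainder $O(\alpha^2\mu)$. Since $x_i(\alpha)=\hat x_i(\alpha)+O(\eta^2)$, we obtain (16).

Finally, (7) holds with $\tilde a(\alpha)$ in place of $a(\theta)$. Hence $\hat x(\alpha)^T\tilde a(\alpha)=0$, and summation gives (17). ∎

We take $N$ large enough that $\tilde a_i/a_i\in[\frac12,2]$. For $\sigma\ge\bar\sigma$, define

$$h=h(\alpha)=\frac{\alpha\sigma}{1-\alpha+\alpha\sigma},\qquad s=s(\alpha)=\frac{\alpha^2\Delta u_1^2}{(1-\alpha+\alpha\sigma)\mu}.$$

If $\alpha=O(\eta^{1/2})$, then $s=O(1)$, and division of (16) by (17) gives

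$$w_i(\alpha)-1=(1-h)(w_i-1)+s\,\hat x_i(\alpha)\tilde a_i(\alpha)+o(h). \tag{18}$$

Again the term containing $s$ is absent on $I_u$.

**Lemma 4.3** *The fast step is rejected. The safe step leads to a positive point, and its length satisfies $c\eta\le\alpha=O(\eta^{1/2})$, where $c>0$ is independent of the triple. If $\omega\le2\omega_*$, then $s(\alpha)\ge\chi^2\omega_*/2$.*

*Proof.* Both (4) and (5) force all products to be nonnegative. For $i\in I_0$ we have $\hat x_i(\alpha)=1$ and $\tilde a_i\le-Q/2$. Thus (16) forces $\alpha^2\Delta u_1^2/\mu=O(1)$, that is, $\alpha=O(\eta^{1/2})$.

For such $\alpha$, (17) gives $\mu(\alpha)/\mu=1-o(1)$. Hence (4) fails and the fast step is rejected. The first trial step $\alpha^0\ge\bar\alpha$ of the safe search is also rejected.

Now let $\sigma\ge\bar\sigma$ and $\alpha=O(\eta^{1/2})$. Test (5b) holds by (17). By (18),

$$w_i(\alpha)\ge(1-h)w_i+h-2\bar Qs-o(h)\qquad\text{for all }i. \tag{19}$$

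We have $w_i\ge\gamma$, $\gamma\le\frac12$, and $s/h=O(\alpha/\eta)$. Hence (5a) holds whenever $\alpha/\eta$ is below a small positive constant. Backtracking therefore ends with $\alpha\ge c\eta$. The accepted point has $x(\alpha)>0$ because $\alpha\Delta x_i/x_i=o(1)$, and then $y(\alpha)>0$ by (5a).

Suppose that $\omega\le2\omega_*$. For large $N$, (d) gives $w_i=1-Q\pi_i\ge0.8$ on $I_0$, so all weights are at least $0.8$. Any step with $s\le\omega_*$ has length $O(\eta^{1/2})$. By (19) its weights are at least $0.7-o(1)$, so it is acceptable.

If $\alpha$ is the accepted step, then $\alpha/\chi$ was rejected, and therefore $s(\alpha/\chi)>\omega_*$. The claim follows from $s(\alpha)/s(\alpha/\chi)=\chi^2+o(1)$. ∎

A superscript $+$ now denotes values after the accepted step. We update $\omega$ by

$$\omega^+=(1-h)\omega+s.$$

**Lemma 4.4** *The triple $(x^+,y^+,\omega^+)$ satisfies (a), (b), and (d). If $\omega\ge\omega_*$, then $\omega^+\ge\omega_*$. If $\omega<\omega_*$, then $\omega^+\ge\omega+\chi^2\omega_*/4$.*

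*Proof.* Property (a) follows from Lemma 4.3, (5), and $r^+=(1-\alpha)r$. Property (b) follows from (18), because $\tilde a_i>0$ on $I_+$.

For (d), divide (18) by $\hat x_i^+a_i(\theta^+)$. This number differs from $\hat x_ia_i(\theta)$ by a relative amount at most $C\alpha\|\Delta\theta\|=o(1)$. Using (11) and Lemma 4.2, we obtain

$$|\pi_i^+-(1-h)\pi_i-s|\le C\alpha\|\Delta\theta\|+Cs/N+o(h).$$

If $\omega\ge\omega_*$, then (13) gives $\alpha\|\Delta\theta\|\le C\alpha\sigma/N\le Ch/N$. Otherwise Lemma 4.3 gives $\alpha\|\Delta\theta\|=o(s)$. In both cases the right side is at most $C(h+s)/N\le N^{-1/2}(h+s)$. Therefore

$$|\pi_i^+-\omega^+|\le N^{-1/2}\big[(1-h)(1+\omega)+h+s\big]=N^{-1/2}(1+\omega^+).$$

It remains to bound $\omega^+$. Recall that $h=o(1)$. If $\omega\le2\omega_*$, Lemma 4.3 gives $\omega^+\ge\omega+\chi^2\omega_*/4$. If $\omega>2\omega_*$, then $\omega^+\ge(1-h)\omega\ge\omega_*$. ∎

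We can now describe an entire run.

**Theorem 4.5** *Suppose that Condition 1 holds, and let $0<\delta\le\delta_0$. For all sufficiently large $N$, the map (8) has the following property. For every choice of algorithmic constants there is $\bar\mu>0$ such that every run starting in $\mathcal O$ with $\mu_0\le\bar\mu$ satisfies:*

*(i) It is infinite and bounded, and it consists of safe steps. Also, $\mu_k=O(k^{-3})$, and $\alpha_k$, $r^k$, $z^k$, and $u^k$ tend to zero.*

*(ii) We have $\theta^k\in U$ for all $k$. There are an index $k_0$ with $\|\theta^{k_0}\|\le\delta$ and numbers $\tau_k\in(0,\delta]$ with $\tau_k\to0$ and $\sum\tau_k=\infty$ such that*

$$\Big\|\frac{\theta^{k+1}-\theta^k}{\tau_k}-V(\theta^k)\Big\|\le\delta\qquad(k\ge k_0).$$

*Proof.* Take $N$ so large that the error in (13) is at most $\delta$, that $1/N\le\delta$, and that $U$ contains the ball $\|\theta\|\le1/N$. Set $\omega_0=0$. The initial triple is regular, since $|\pi_i|\le C/N$ on $\mathcal O$.

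We prove regularity by induction. The gaps decrease, so for small $\bar\mu$ the lemmas apply at each regular iterate. By Lemma 4.4, only (c) needs checking.

That lemma shows that $\omega_k$ reaches $\omega_*$ at an index $k_0\le1+4/\chi^2$ and never falls below it again. Each of the first $k_0$ steps changes $\theta$ by $O(\mu_0^{1/6})$. Thus $\|\theta^k\|\le1/N$ for $k\le k_0$ if $\bar\mu$ is small.

For $k\ge k_0$, put $\tau_k=\alpha_k\sigma_k\varepsilon/(N\omega_k)$, which is at most $\delta$ for small $\bar\mu$. Then (13) gives the inequality in (ii), and Condition 1(iv) gives $\theta^{k+1}\in U$. This completes the induction.

By (5b) and Lemma 4.3, there is $c'>0$ with

$$(1-\alpha_k)\mu_k\le\mu_{k+1}\le(1-c'\mu_k^{1/3})\mu_k.$$

The right inequality gives $\mu_{k+1}^{-1/3}\ge\mu_k^{-1/3}+c'/3$, so $\mu_k=O(k^{-3})$. The rest of (i) follows from regularity and Lemmas 4.1 and 4.3. The left inequality now forces $\sum\alpha_k=\infty$. Since $\omega_*\le\omega_k\le C$ for $k\ge k_0$, we obtain $\tau_k\to0$ and $\sum\tau_k=\infty$. ∎

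## 5 Prescribed Dynamics and Limit Sets

We now choose the data so that $V$ contains a given vector field.

**Assumption 1** *The set $W$ is the box $[1-\ell,1+\ell]^m$, where $0<\ell<1$. The map $G:\mathbb R\times W\to\mathbb R^m$ is continuous and $2\pi$-periodic in its first argument. It satisfies $(\xi_i-1)G_i(t,\xi)<0$ whenever $|\xi_i-1|=\ell$.*

Time is represented by the angle of a point $c\in\mathbb R^2$. Let $J$ be rotation through $\pi/2$, and define

$$v=\big(\xi-e,\ c-(\tfrac14,0)\big),\qquad U_0=\{v:\ \xi\in W,\ \tfrac18\le\|c\|\le\tfrac38\},$$

$$p(v)=\big(G(\arg c,\xi),\ Jc+(\tfrac14-\|c\|)c\big).$$

The field $p$ points strictly into $U_0$ on its boundary. The next lemma is proved in the appendix.

**Lemma 5.1** *Suppose that Assumption 1 holds, and let $\delta'>0$. There are data satisfying Condition 1, in variables $\theta=(v,\zeta)$, with the following property. For $\theta\in U$, we have $v\in U_0$, and the $v$-block of $V(\theta)$ is within $\delta'$ of $p(v)$.*

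**Theorem 5.2** *Suppose that Assumption 1 holds, and let $\delta>0$. There exist*

- *a dimension $n$ and a polynomial map $f$ of degree five, monotone on $\mathbb R^n_+$, for which (1) is strictly feasible and has a polytope as its solution set, and*
- *an open set $\mathcal O$ of positive pairs that contains points with $w=e$ and arbitrarily small $\mu$,*

*with the following property. For every choice of algorithmic constants there is $\bar\mu>0$ such that every run starting in $\mathcal O$ with $\mu_0\le\bar\mu$ is infinite and bounded, with $\mu_k\to0$ and $r^k\to0$.*

*Moreover, for each such run there are an index $k_0$, points $\xi^k\in W$, and strictly increasing times $t_k\to\infty$ such that*

$$\xi^k-(x_1^k,\dots,x_m^k)\to0,\qquad t_{k+1}-t_k\to0,\qquad |t_{k_0}|\le\delta,\qquad\|\xi^{k_0}-e\|\le\delta,$$

*and*

$$\Big\|\frac{\xi^{k+1}-\xi^k}{t_{k+1}-t_k}-G(t_k,\xi^k)\Big\|\le\delta\qquad(k\ge k_0). \tag{20}$$

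*Proof.* Apply Lemma 5.1 with a small $\delta'$, and then Theorem 4.5 with accuracy $\min(\delta',\delta_0)$. Lemma 3.1 and (10) give the stated properties of $f$ and $\mathcal O$.

Let $\xi^k$ and $c^k$ be the points encoded in $\theta^k$. For $i\le m$ we have $x_i^k=\xi_i^k+z_i^k$, and $z^k\to0$.

For $k\ge k_0$, let $t_k$ be the argument of $c^k$, continued along the polygon through these points from a value near zero. The derivative of $\arg c$ along $p$ equals one. Its first and second derivatives are bounded near the annulus. Hence

$$\Big|\frac{t_{k+1}-t_k}{\tau_k}-1\Big|\le C'\delta',\qquad \Big\|\frac{\xi^{k+1}-\xi^k}{\tau_k}-G(t_k,\xi^k)\Big\|\le2\delta',$$

where $C'$ is an absolute constant. Since $G$ is bounded and $\|\theta^{k_0}\|\le\delta'$, all claims follow for small $\delta'$. ∎

**Corollary 5.3** *Let $K\subset[0,2]^m$ be nonempty, compact, and connected, and let $\delta>0$.*

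*(i) The map $f$ in Theorem 5.2 can be chosen so that, for all runs described there, the set of limit points of $(x_1^k,\dots,x_m^k)$ is within Hausdorff distance $\delta$ of $K$. If $\operatorname{diam}K>2\delta$, none of these runs converges, although every weighted central path does.*

*(ii) If the algorithmic constants other than $\beta_0$ are fixed in advance, there is a strictly feasible monotone problem of degree five for which these conclusions hold for every run from $x^0=y^0=e$.*

*Proof.* Since $K$ is connected, the points of a fine finite net of $K$ can be joined by a closed polygon with short edges and vertices in $K$. Shrink this polygon slightly toward $e$. We obtain a $2\pi$-periodic Lipschitz curve $\varphi$ in $(0,2)^m$ whose image is within Hausdorff distance $\delta/2$ of $K$. Let $L_\varphi$ be its Lipschitz constant.

Choose $W$ to contain the curve in its interior, and put

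$$G(t,\xi)=\Gamma(\varphi(t)-\xi),\qquad \Gamma=2(L_\varphi+1)/\delta.$$

Assumption 1 holds. Apply Theorem 5.2 with accuracy $1$. Write $E_k=\|\xi^k-\varphi(t_k)\|$ and $\Delta t_k=t_{k+1}-t_k$. For large $k$, (20) gives

$$E_{k+1}\le(1-\Gamma\Delta t_k)E_k+(L_\varphi+1)\Delta t_k.$$

Thus $\limsup E_k\le\delta/2$. Since $t_k\to\infty$ and $\Delta t_k\to0$, every point of the curve is a limit point of $\varphi(t_k)$. Together with Proposition 2.1(i), this proves (i).

For (ii), apply (i) with $\delta/2$, and take the starting point (10) with $t$ small. Let $D=X^0$ and $\tilde f(x)=\mu_0^{-1}D\,f(Dx)$. This map is monotone and strictly feasible.

The transformation $(x,y)\mapsto(D^{-1}x,Dy/\mu_0)$ sends the starting point to $(e,e)$. It carries the directions and curves (2), (3) for $f$ to those for $\tilde f$, and it preserves the tests (4) and (5). Hence every run for $\tilde f$ from $(e,e)$ is the image of one of the runs in (i). Since $D_{ii}\to1$ as $t\to0$ for $i\le m$, the result follows. ∎

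## 6 Conclusions

The statement about limit points in [13, Theorem 3.3] cannot be replaced by convergence. Polynomial data, strict feasibility, a compact solution set, and a start with equal products do not suffice, whatever the parameter values. The proof applies equally if the largest acceptable step replaces backtracking, since Lemma 4.3 needs only that $\alpha/\chi$ is unacceptable. Proposition 2.1(ii) locates the cause: the tests (5) tolerate a linearization error of the same order as the centering term.

The dimension of our examples depends on the prescribed dynamics and accuracy, and we do not claim that degree five is minimal. The variables $u_j$ and their slacks vanish at every solution. We leave open whether a polynomial counterexample that works for all parameter values can have a strictly complementary solution.

## Appendix

**Proof of Lemma 3.1.** Let $f^0$ be the map (8) without its last term. We describe a direction $\dot x$ by its coordinates $(\dot\theta,\dot z,\dot u)$. By (7),

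$$\begin{aligned}\dot x^TDf^0(x)\dot x={}&\|\dot z\|^2+\dot z^T\big(2u_1\dot u_1a+u_1^2Da\,\dot\theta\big)\\&+\sum_j\big[\varepsilon u_j^3\,\dot\theta^TDF\dot\theta+3\varepsilon u_j^2\dot u_j\,F^T\dot\theta+2u_j\dot u_j^2\big].\end{aligned}$$

If $x\ge0$, then $|b_l^T\theta|\le1+\|z\|$ for all $l$. Hence

$$\theta\in(1+\|z\|)P,\qquad \|\theta\|^2\le2d(1+R). \tag{21}$$

Choose a compact neighborhood $P'$ of $P$ and constants $\lambda,\bar F>0$ such that $\dot\theta^TDF\dot\theta\ge\lambda\|\dot\theta\|^2$ and $\|F\|\le\bar F$ on $P'$. Set $\varepsilon=2\lambda/(9\bar F^2)$. For $\theta\in P'$ and $u\ge0$,

$$|3\varepsilon u_j^2\dot u_jF^T\dot\theta|\le u_j\dot u_j^2+\tfrac12\varepsilon\lambda u_j^3\|\dot\theta\|^2.$$

The $j$th bracket is therefore at least $u_j\dot u_j^2+\frac12\varepsilon\lambda u_j^3\|\dot\theta\|^2$. The two terms before the sum add up to at least

$$-2u_1^2\|a\|^2\dot u_1^2-\tfrac12u_1^4\|Da\|^2\|\dot\theta\|^2.$$

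For small $u_1$, the first bracket absorbs this quantity. By (21), there is $R_0>0$ such that $Df^0(x)$ is positive semidefinite whenever $x\ge0$ and $R\le R_0$.

Next put $\dot S=\|\dot z\|^2+\|\dot u\|^2$. The second derivatives of $R^2$ and $R^3$ along $\dot x$ are at least $4R\dot S$ and $6R^2\dot S$. That of $R^2\|\theta\|^2$ is at least

$$2R^2\|\dot\theta\|^2-16R^{3/2}\|\theta\|\,\|\dot\theta\|\,\dot S^{1/2}\ge R^2\|\dot\theta\|^2-64R\|\theta\|^2\dot S.$$

Using (21), we find on the orthant that

$$\dot x^T\nabla^2\Psi\,\dot x\ge R^2\|\dot\theta\|^2+(132d-128d)R(1+R)\dot S\ge R^2(\|\dot\theta\|^2+\dot S).$$

In particular, $\Psi$ is convex there.

The entries of $Df^0$ have degree at most four. By (21), they are bounded by a multiple of $R^2$ on $\{x\ge0: R\ge R_0\}$. Hence $f^0+(\Lambda-1)\nabla\Psi$ is monotone on the orthant for large $\Lambda$, and so is $f$. Both maps vanish at $\bar x$, so

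$$(x-\bar x)^Tf(x)\ge(x-\bar x)^T\nabla\Psi(x)\ge\Psi(x).$$

This is (9).

At a solution, the right side of (9) equals $-\bar x^Tf(x)\le0$. Thus $R=0$ and $\theta\in P$. Conversely, $f$ vanishes when $R=0$.

Finally, $A^Te=0$, so we may take $\theta=0$, $z=te$, and $u=te$. Then $f_I=te+O(t^2)$, and the remaining components of $f$ are $t^2+O(t^3)$. This point is strictly feasible for small $t>0$. ∎

**Proof of Lemma 5.1.** We first fit a metric to $p$, and then make its coefficients affine by adding variables.

*Step 1: the metric.* Let $F_0(v)=(\xi-e,\ c-\Omega Jc)$, where $\Omega>0$. Its Jacobian is the identity plus a skew-symmetric matrix. Moreover,

$$F_0^Tp=(\xi-e)^TG+(\tfrac14-\|c\|-\Omega)\|c\|^2,$$

which is negative on $U_0$ for large $\Omega$. Fix such an $\Omega$. The matrix

$$H_0(v)=\frac{F_0F_0^T}{-F_0^Tp}+\mathrm{Id}-\frac{pp^T}{\|p\|^2}$$

is continuous and positive definite on $U_0$, and $-H_0^{-1}F_0=p$.

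Using a partition of unity, approximate $H_0$ uniformly by a combination of finitely many of its values, with continuous nonnegative coefficients. Write each of these values as a sum of matrices $bb^T$. Rescale the vectors $b$, adjusting the coefficients, so that $|b^Tv|<1$ on $U_0$. Include the coordinate vectors, which also satisfy this bound, and add a small positive number to every coefficient.

The polynomials without linear terms form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, we obtain such polynomials $\tilde q_l$, positive on $U_0$, for which

$$\sum_l\frac{2\tilde q_l(v)}{1-(b_l^Tv)^2}\,b_lb_l^T$$

is as close to $H_0$ as we wish.

*Step 2: the additional variables.* Let $D_0\ge2$ bound the degrees of the $\tilde q_l$. Introduce a variable $\zeta_\nu$ for each multi-index with $2\le|\nu|\le D_0$. For $|\nu|=1$, let $\zeta_\nu$ stand for $v^\nu$. For each new variable, choose a factorization $v^\nu=v_jv^{\nu'}$ and define

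$$F_\nu(\theta)=\zeta_\nu-\varepsilon_1v_j\zeta_{\nu'},\qquad F=\big(F_0,(F_\nu)\big).$$

On $[-1,1]^d$, the symmetric part of $DF$ tends uniformly to the identity as $\varepsilon_1\to0$. Fix $\varepsilon_1\in(0,\frac14]$ so that it is positive definite there. For $0<\varepsilon_2\le\frac18$, put

$$U=\{\theta:\ v\in U_0,\ |F_\nu(\theta)|\le\varepsilon_2\text{ for all }\nu\}.$$

Induction on $|\nu|$ shows that on $U$,

$$|\zeta_\nu-\varepsilon_1^{|\nu|-1}v^\nu|\le2\varepsilon_2,\qquad|\zeta_\nu|\le\tfrac12\qquad(|\nu|\ge2). \tag{22}$$

Thus $U$ is compact, and it contains $0$ in its interior.

Extend the vectors $b_l$ by zeros. Define $q_l$ by replacing each nonconstant monomial $v^\nu$ in $\tilde q_l$ by $\varepsilon_1^{1-|\nu|}\zeta_\nu$. Then $q_l$ is affine and depends only on $\zeta$. Add the coordinate vectors of the $\zeta$ variables to the list, each with the constant function $q=\varepsilon_3>0$. Order the list so that the coordinate vectors come first.

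Since $P\subset[-1,1]^d$, Condition 1(i) holds. The matrix $H$ is block diagonal with respect to $(v,\zeta)$, and its $v$-block does not depend on $\varepsilon_3$. Take the approximation in Step 1 sufficiently fine, and then $\varepsilon_2$ sufficiently small. By (22), Condition 1(ii) holds, and the $v$-block of $V$ is within $\delta'$ of $p$ and points strictly into $U_0$.

*Step 3: the remaining conditions.* The matrices $DF(0)$ and $H'$ in Condition 1(iii) are block diagonal, and the $\zeta$-block of $F(0)$ vanishes. Since every $q_l$ depends only on $\zeta$, that condition holds.

The $\zeta$-components of $V$ are $V_\nu=-(1-\zeta_\nu^2)F_\nu/(2\varepsilon_3)$. At a point of $U$ with $F_\nu=\pm\varepsilon_2$, we therefore have

$$\pm\nabla F_\nu^TV\le\Big(-\frac34+\frac14\Big)\frac{\varepsilon_2}{2\varepsilon_3}+C'',$$

where $C''$ accounts for the $v$-block of $V$ and is independent of $\varepsilon_3$. The right side is negative for small $\varepsilon_3$.

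Thus $U$ is defined by finitely many smooth inequalities $\phi\le0$, and $\nabla\phi^TV<0$ at the points of $U$ where $\phi=0$. By compactness, there is $\varepsilon_4>0$ such that $\nabla\phi^TV\le-\varepsilon_4$ at the points of $U$ where $\phi\ge-\varepsilon_4$. For small $\delta_0$, a step as in Condition 1(iv) does not increase $\phi$ at these points. At the other points of $U$, it changes $\phi$ by less than $\varepsilon_4$. This proves Condition 1(iv). ∎
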